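\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\cd}[1]{\llbracket #1\rrbracket}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\rl}[1]{\ensuremath{\mathbf{(#1)}}}
\newcommand{\abs}{\mathsf{abs}\,}
\newcommand{\UC}{\mathcal{U}_C}
\newcommand{\fr}{\mathrel{\#}}
\newcommand{\frq}{\mathrel{\#_?}}
\newcommand{\eqq}{\approx_?}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\id}{\mathit{id}}

\title{A Short Correctness Proof for Nominal C-Unification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Nominal C-unification solves equations modulo renaming of bound atoms
and commutativity. Ayala-Rinc\'on, de Carvalho-Segundo, Fern\'andez and
Nantes-Sobrinho gave rules that reduce any such problem, with
commutative symbols applied only to tuples, to finitely many fixpoint
problems that together have the same solutions. We give a short,
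self-contained proof of their theorem, for the same rules and the same
notion of solution. Terms are coded as labelled trees, so that
equivalence becomes equality and freshness becomes absence of a label.
One lemma about this coding replaces the usual inductive theory of
$\alpha$-equivalence.
\end{abstract}

\section{Introduction}

A rule-based unification algorithm is proved correct by showing that
its steps preserve solutions. For first-order terms this is easy,
because solutions are defined by equality and one may replace equals by
equals~\cite{MM82,BN98}.

In nominal unification~\cite{UPG04}, equality gives way to a judgement
$\nabla\vdash s\approx t$, which expresses $\alpha$-equivalence under
freshness assumptions $\nabla$. The rule that compares abstractions is
asymmetric and applies a permutation to one side. It therefore takes
work to show that $\approx$ is symmetric and transitive, and that it
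respects permutations and freshness. Variable elimination cannot be
justified until this work is done.

Ayala-Rinc\'on, de Carvalho-Segundo, Fern\'andez and
Nantes-Sobrinho~\cite{ACFN17} extended nominal unification to
commutative symbols. Their algorithm leaves \emph{fixpoint equations}
such as $(a\,b).X\eqq X$ unsolved, since these now have solutions such
as $\{X/a*b\}$. Their main result, for problems in which commutative
symbols are applied only to tuples, is that the algorithm terminates and
is sound and complete \cite[Lemma~8, Theorems~1 and~2]{ACFN17}.

\medskip\noindent\textbf{Contributions:}
We prove this result from the definitions (Theorem~\ref{th:main}).
Problems may have any freshness context, solutions need not be ground,
and the rules may be applied in any order.

The simplification comes from assigning to each term $t$ a tree
$\cd{t}$, which depends on $\nabla$. A bound atom is replaced by a
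number, namely the height of its scope. The arguments of a commutative
symbol form an unordered pair. A suspended permutation is restricted to
the atoms not assumed fresh for its variable. Lemma~\ref{lem:code} says
that $\nabla\vdash s\approx t$ means $\cd{s}=\cd{t}$, and that
$\nabla\vdash a\fr t$ means that $a$ does not occur in $\cd{t}$. Its
hardest case is the multiplication of two transpositions.

This lemma replaces the separate results on freshness preservation,
intermediate transitivity, equivariance and equivalence
\cite[Lemmas~3--6]{ACFN17}, which are adapted there from the
formalisation~\cite{ACFN16}. We need no auxiliary equivalence relation,
and we never compose two derivations. Soundness and completeness then
follow together from one identity between solution sets, as in the
first-order case.

\medskip\noindent\textbf{Related work:}
The proof that $\approx$ is an equivalence has been simplified several
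times in the absence of commutativity. Fern\'andez and
Gabbay~\cite{FG07} split up the simultaneous induction of~\cite{UPG04}.
Urban~\cite{Urban10}, using an idea of Kumar and Norrish~\cite{KN10},
reaches transitivity and symmetry through a weak equivalence and eight
lemmas. A simpler treatment of this step is also the main improvement
reported for the recent Isabelle development~\cite{AFP26}. For
permissive nominal terms, Dowek, Gabbay and Mulligan use five
preparatory lemmas and a further proof of
equivalence~\cite[Proposition~2.21]{DGM10}.

Later work on nominal C-unification includes a verified functional
algorithm~\cite{AFSN19} and an extension with protected
variables~\cite{ACFSN21}. The calculi of~\cite{AFN20,CFN25} replace
freshness by fixed-point constraints, and so change the notion of
solution; \cite{CFN25} also gives a semantics in nominal sets.

The ingredients of our coding are known. Numbering bound names goes back
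to de Bruijn~\cite{dB72}. Computing the number from the body of the
binder is an idea of Sato and Pollack~\cite{SP10}; see also~\cite{AC13}.
Gabbay and Pitts~\cite{GP02} compare abstractions by swapping both
binders with a new name, and restricted permutations on variables appear
in~\cite{DGM10}. The closest precedents of Lemma~\ref{lem:code} are the
translations into higher-order patterns of Levy and
Villaret~\cite{LV12} and of~\cite{DGM10}, whose targets are again terms
modulo $\alpha$-equivalence. What we add is a combination of these ideas
whose target has no binders, which accommodates commutativity, and which
can be checked without any prior theory of $\approx$. The algorithm, its
validity invariant and the outline of
Lemmas~\ref{lem:valid}--\ref{lem:leaf} are from~\cite{ACFN17}. Our
treatment of variable elimination is the classical
one~\cite{MM82,BN98}.

\medskip\noindent\textbf{Organisation:}
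Section~\ref{sec:back} fixes the syntax and introduces the coding.
Section~\ref{sec:alg} states the algorithm and proves it correct.
Section~\ref{sec:fix}, which the main proof does not use, applies the
coding to fixpoint equations. Section~\ref{sec:conc} concludes.

\section{Background}\label{sec:back}

Let $\mathcal A$ be a countably infinite set of \emph{atoms}
$a,b,\dots$, where different letters denote different atoms. Let
$X,Y,\dots$ be \emph{variables}. A \emph{permutation} $\pi$ is a
bijection of $\mathcal A$ that moves finitely many atoms; in a product
$\pi\pi'$, the factor $\pi'$ acts first. Some function symbols $f$ are
declared \emph{commutative}. The \emph{terms} are
\[
s,t ::= \tup{} \mid a \mid \pi.X \mid \tup{s,t} \mid f\,t \mid [a]t .
\]
We call $\pi.X$ a \emph{suspension} and write $X$ for $\id.X$. A
\emph{tuple} is $\tup{}$ or a pair. For a commutative symbol $*$ we write
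$s*t$ for $*\tup{s,t}$. The \emph{head} of a term is its outermost
constructor, where different atoms, variables and function symbols give
different heads, but all abstractions have the same head. The size $|t|$
and the height $h(t)$ are those of the syntax tree. Its leaves $\tup{}$,
$a$ and $\pi.X$ have size $1$ and height $0$.

A \emph{substitution} $\sigma$ maps variables to terms and has finite
domain $\dom(\sigma)=\{X\mid X\sigma\neq X\}$. Composition is given by
$X(\delta\sigma)=(X\delta)\sigma$. Permutations and substitutions fix
$\tup{}$, pass through pairs and function symbols, and satisfy
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\pi\cdot a=\pi(a), & \pi\cdot[a]t=[\pi(a)](\pi\cdot t), &
\pi\cdot(\pi'.X)=(\pi\pi').X,\\[2pt]
a\sigma=a, & ([a]t)\sigma=[a](t\sigma), & (\pi.X)\sigma=\pi\cdot(X\sigma).
\end{array}
\]
The first line defines a group action that preserves size and height.
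Moreover,
\begin{equation}\label{eq:syn}
(\pi\cdot t)\sigma=\pi\cdot(t\sigma)
\qquad\text{and}\qquad (t\delta)\sigma=t(\delta\sigma).
\end{equation}
By structural induction it suffices to check these on suspensions. There
the first is the action law, and the second follows from the first.

A \emph{freshness context} $\nabla$ or $\Delta$ is a set of assumptions
$a\fr X$. Figure~\ref{fig:inf} defines freshness, $\nabla\vdash a\fr t$,
and $\{\alpha,C\}$-equivalence, $\nabla\vdash s\approx t$. The latter is
written $\approx_{\{\alpha,C\}}$ in~\cite{ACFN17}.

\begin{figure}[ht]
\begin{gather*}
\frac{}{a\fr\tup{}}\qquad
\frac{}{a\fr b}\qquad
\frac{(\pi^{-1}(a)\fr X)\in\nabla}{a\fr\pi.X}\qquad
\frac{a\fr s\quad a\fr t}{a\fr\tup{s,t}}\\[1ex]
\frac{a\fr t}{a\fr f\,t}\qquad
\frac{}{a\fr[a]t}\qquad
\frac{a\fr t}{a\fr[b]t}\\[3ex]
\frac{}{\tup{}\approx\tup{}}\qquad
\frac{}{a\approx a}\qquad
\frac{(a\fr X)\in\nabla\text{ whenever }\pi(a)\neq\pi'(a)}
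     {\pi.X\approx\pi'.X}\\[1ex]
\frac{s_0\approx t_0\quad s_1\approx t_1}
     {\tup{s_0,s_1}\approx\tup{t_0,t_1}}\qquad
\frac{s\approx t}{[a]s\approx[a]t}\qquad
\frac{s\approx(a\,b)\cdot t\quad a\fr t}{[a]s\approx[b]t}\\[1ex]
\frac{s\approx t}{f\,s\approx f\,t}\quad
\text{($f$ not commutative, or neither $s$ nor $t$ a pair)}\\[1ex]
\frac{s_0\approx t_i\quad s_1\approx t_{1-i}}
     {f\tup{s_0,s_1}\approx f\tup{t_0,t_1}}\quad
\text{($f$ commutative, $i\in\{0,1\}$)}
\end{gather*}
\caption{Inference rules; every judgement is under $\nabla$}
\label{fig:inf}
\end{figure}

\subsection{The relation $\approx$ as equality of trees}

A \emph{label} $\ell$ is an atom or a natural number. \emph{Trees} are
given by
\[
x,y ::= \tup{} \mid \ell \mid X(g) \mid \tup{x,y} \mid \{x,y\}
        \mid f\,x \mid \abs x ,
\]
where $g$ is a function from a set of atoms to labels. The first three
forms are leaves. The node $\mathsf{abs}$ is an ordinary unary node and
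binds nothing. The node $\{x,y\}$ is an unordered pair:
$\{x_0,x_1\}=\{y_0,y_1\}$ iff $x_0=y_i$ and $x_1=y_{1-i}$ for some
$i\in\{0,1\}$. Let $L(x)$ be the set of labels that occur in $x$, either
as a leaf $\ell$ or as a value of $g$ in a leaf $X(g)$.

A bijection $\rho$ of the labels acts on trees by relabelling: $\ell$
becomes $\rho(\ell)$ and $X(g)$ becomes $X(\rho\circ g)$. This is a group
action. We have $L(\rho x)=\rho(L(x))$, and $\rho x$ depends only on the
restriction of $\rho$ to $L(x)$. Permutations of atoms are extended to
labels by fixing every number.

\begin{definition}[Code of a term]\label{def:code}
Fix $\nabla$ and put $A_X=\{a\in\mathcal A\mid (a\fr X)\notin\nabla\}$.
The \emph{code} $\cd{t}$ of $t$ under $\nabla$ is defined by
\begin{gather*}
\cd{\tup{}}=\tup{},\qquad \cd{a}=a,\qquad \cd{\pi.X}=X(\pi|_{A_X}),\qquad
\cd{\tup{s,t}}=\tup{\cd{s},\cd{t}},\\
\cd{f\,t}=\begin{cases}
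 f\{x,y\} & \text{if $f$ is commutative and $\cd{t}=\tup{x,y}$},\\
 f\,\cd{t} & \text{otherwise},\end{cases}\\
\cd{[a]t}=\abs\bigl((a\;n)\cd{t}\bigr),\quad\text{where } n=h(t).
\end{gather*}
\end{definition}

Each clause preserves the following two properties: $\cd{t}$ has height
$h(t)$, and every number in $L(\cd{t})$ is less than $h(t)$. So in the
last clause $n$ does not occur in $\cd{t}$, and the transposition
$(a\;n)$ just replaces $a$ by $n$.

\begin{example}
Both $[a][b](a*b)$ and $[b][a](a*b)$ have the code
$\abs\abs{*}\{2,3\}$. The codes of $[a]X$ and $[b]X$ are equal iff
$(a\;0)$ and $(b\;0)$ agree on $A_X$, that is, iff $\nabla$ contains
$a\fr X$ and $b\fr X$.
\end{example}

\begin{lemma}[Coding]\label{lem:code}
For every $\nabla$, with codes taken under $\nabla$:
\begin{enumerate}
\item[(a)] $\cd{\pi\cdot t}=\pi\cd{t}$;
\item[(b)] $\nabla\vdash a\fr t$ iff $a\notin L(\cd{t})$;
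\item[(c)] $\nabla\vdash s\approx t$ iff $\cd{s}=\cd{t}$;
\item[(d)] if $\cd{Y\sigma}=\cd{Y\tau}$ for all variables $Y$, then
  $\cd{t\sigma}=\cd{t\tau}$ for all terms $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use induction on $t$. For a suspension,
$(\pi\pi')|_{A_X}=\pi\circ(\pi'|_{A_X})$. For an abstraction,
$(\pi(a)\;n)\,\pi=\pi\,(a\;n)$ because $\pi$ fixes $n$. The other clauses
of Definition~\ref{def:code} plainly commute with relabelling.

(b) Use induction on $t$. The labels of $\cd{\pi.X}$ form the set
$\pi(A_X)$, which omits $a$ iff $(\pi^{-1}(a)\fr X)\in\nabla$.
Abstraction removes exactly the abstracted atom from the atoms of a
code. Pairs and applications collect the labels of their arguments, and
the cases of the unit and of atoms are immediate. These are precisely
the rules for $\#$.

(c) Use induction on $h(s)$. If $s$ and $t$ have different heads, both
statements are false. If they are both $\tup{}$ or the same atom, both
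are true. For $\pi.X$ and $\pi'.X$, both say that $\pi$ and $\pi'$ agree
on $A_X$. For pairs and applications, the induction hypothesis turns the
premises of the rules into the condition for equality of the codes. In
particular, the two choices of $i$ express equality of unordered pairs.
If a commutative symbol is applied to a pair on one side only, no rule
applies and the codes differ.

There remain two abstractions, with bodies $s'$ and $t'$. Put
$x=\cd{s'}$ and $y=\cd{t'}$. If $x$ and $y$ have different heights, then
the codes of $s$ and $t$ differ, and by induction the equivalence
premise of the relevant rule fails. So let both have height $n$; then
$n\notin L(x)\cup L(y)$. If both binders are $a$, we need only that
$(a\;n)x=(a\;n)y$ iff $x=y$. If the binders are $a$ and $b$, then by
(a), (b) and the induction hypothesis we need
\[
x=(a\;n)(b\;n)\,y \quad\Longleftrightarrow\quad
x=(a\;b)\,y \ \text{ and }\ a\notin L(y).
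\]
The product $(a\;n)(b\;n)$ is the cycle $b\mapsto a\mapsto n\mapsto b$.
Since $n\notin L(x)$, the left side also forces $a\notin L(y)$. The cycle
differs from $(a\;b)$ only at $a$ and $n$, so when $a\notin L(y)$ the two
have the same effect on $y$.

(d) Use induction on $t$, with (a) for suspensions. The code of a
compound term depends on its immediate subterms only through their
codes, since the height of a term is the height of its code.
\qed
\end{proof}

\section{Correctness of the nominal C-unification algorithm}
\label{sec:alg}

The problems, solutions and rules below are those of~\cite{ACFN17}.

\begin{definition}[Unification problem]
A \emph{constraint} is an unordered \emph{equation} $s\eqq t$ or a
\emph{freshness constraint} $a\frq t$. An equation $\pi.X\eqq X$ is a
\emph{fixpoint equation}. A \emph{unification problem} $\tup{\Delta,P}$
consists of a freshness context and a finite set of constraints, in
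whose equations commutative symbols are applied only to tuples.
\end{definition}

The algorithm works on triples $\tup{\Delta,\delta,P}$, where $\delta$ is
the substitution computed so far. It starts from $\tup{\Delta,\id,P}$.

\begin{definition}[Solution]\label{def:sol}
The set $\UC(\tup{\Delta,\delta,P})$ of \emph{solutions} consists of the
pairs $\tup{\nabla,\sigma}$ such that
\begin{enumerate}
\item $\nabla\vdash a\fr X\sigma$ for all $a\fr X$ in $\Delta$;
\item $\nabla\vdash a\fr t\sigma$ for all $a\frq t$ in $P$;
\item $\nabla\vdash s\sigma\approx t\sigma$ for all $s\eqq t$ in $P$;
\item for some substitution $\lambda$,
  $\nabla\vdash Y\delta\lambda\approx Y\sigma$ for all variables $Y$.
\end{enumerate}
The solutions of a problem $\tup{\Delta,P}$ are those of
$\tup{\Delta,\id,P}$.
\end{definition}

By Lemma~\ref{lem:code}(c), condition~3 does not depend on the order of
the two sides. Given $\tup{\nabla,\sigma}$, we say that a constraint
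\emph{holds} if it meets condition~2 or~3.

A \emph{step} selects a constraint and applies to it a rule of
Fig.~\ref{fig:red}. A rule $c\Rightarrow R$ turns
$\tup{\Delta,\delta,P\uplus\{c\}}$ into $\tup{\Delta,\delta,P\cup R}$.
The last two rules also change $\delta$ or $\Delta$, and are shown in
full. A step by \rl{\eqq C} has two results, one for each $i$. Every
other step has one result.

\begin{figure}[ht]
\[
\begin{array}{l@{\quad}r@{\ \Rightarrow\ }l@{\quad}l}
\rl{\eqq refl} & s\eqq s & \emptyset\\
\rl{\eqq pair} & \tup{s_0,s_1}\eqq\tup{t_0,t_1} &
   \{s_0\eqq t_0,\ s_1\eqq t_1\}\\
\rl{\eqq app} & f\,s\eqq f\,t & \{s\eqq t\} & f\text{ not comm.}\\
\rl{\eqq C} & f\tup{s_0,s_1}\eqq f\tup{t_0,t_1} &
   \{\tup{s_0,s_1}\eqq\tup{t_i,t_{1-i}}\} & f\text{ comm.}\\
\rl{\eqq [aa]} & [a]s\eqq[a]t & \{s\eqq t\}\\
\rl{\eqq [ab]} & [a]s\eqq[b]t & \{s\eqq(a\,b)\cdot t,\ a\frq t\}\\
\rl{\eqq inv} & \pi.X\eqq\pi'.X & \{(\pi'^{-1}\pi).X\eqq X\} &
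   \text{not fixpoint}
\end{array}
\]
\[
\begin{array}{c}
a\frq\tup{}\Rightarrow\emptyset\qquad
a\frq b\Rightarrow\emptyset\qquad
a\frq[a]t\Rightarrow\emptyset\qquad
a\frq[b]t\Rightarrow\{a\frq t\}\\[2pt]
a\frq f\,t\Rightarrow\{a\frq t\}\qquad
a\frq\tup{s,t}\Rightarrow\{a\frq s,\ a\frq t\}
\end{array}
\]
\[
\begin{array}{l@{\quad}l}
\rl{\eqq inst} & \tup{\Delta,\delta,P\uplus\{\pi.X\eqq t\}}\Rightarrow
  \tup{\Delta,\delta\theta,P\theta\cup F}
  \quad\text{if $X$ does not occur in $t$,}\\
& \text{where }\theta=\{X/\pi^{-1}\cdot t\}\text{ and}\\
& F=\{a\frq Y\delta\theta\mid Y\in\dom(\delta\theta),\
   (a\fr Y)\in\Delta\}\\[4pt]
\rl{\frq var} & \tup{\Delta,\delta,P\uplus\{a\frq\pi.X\}}\Rightarrow
  \tup{\Delta\cup\{\pi^{-1}(a)\fr X\},\delta,P}
\end{array}
\]
\caption{Reduction rules for equations and freshness constraints}
\label{fig:red}
\end{figure}

\begin{remark}
Rule \rl{\eqq inv} is not applied to an equation that is already a
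fixpoint equation. This is how its side condition $\pi'\neq\id$ is used
in the termination proof of~\cite{ACFN17}; otherwise the rule could
reverse an unordered equation forever. That paper also stores
permutations as lists of swappings. Our proofs apply unchanged to lists,
since \eqref{eq:syn} remains true and codes depend only on the
bijections that the lists denote.
\end{remark}

\begin{definition}[Valid triple]
A triple $\tup{\Delta,\delta,P}$ is \emph{valid} if $\tup{\Delta,P}$ is a
unification problem and no variable of $\dom(\delta)$ occurs in $P$ or
in any term $Y\delta$.
\end{definition}

Initial triples are valid, and in a valid triple $\delta\delta=\delta$.

\begin{lemma}[Preservation of validity]\label{lem:valid}
The results of a step from a valid triple are valid.
\end{lemma}

\begin{proof}
The restriction to tuples survives taking subterms, pairing, permuting,
and substituting terms that obey it. Only \rl{\eqq inst} changes $\delta$
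or can bring variables into $P$. For this rule,
$\dom(\delta\theta)\subseteq\dom(\delta)\cup\{X\}$. Each term of the new
constraints, and each $Y\delta\theta$, has the form $s\theta$ with no
variable of $\dom(\delta)$ in $s$. Since $X\theta$ contains neither such
a variable nor $X$, the same is true of $s\theta$.
\qed
\end{proof}

\begin{lemma}[Termination]\label{lem:term}
Every sequence of steps is finite.
\end{lemma}

\begin{proof}
Give weight $1$ to a fixpoint equation, and weight $|s|+|t|\geq2$ to any
other equation $s\eqq t$. Compare triples lexicographically by the number
of variables in their equations, the total weight of their equations,
and the total size of the terms in their freshness constraints. Rule
\rl{\eqq inst} lowers the first number. The other rules for equations do
not raise the first and lower the second. The rules for freshness
constraints keep both and lower the third.
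\qed
\end{proof}

\begin{definition}[Derivation tree]
A \emph{derivation tree} for a unification problem $\tup{\Delta,P}$ has
root $\tup{\Delta,\id,P}$. The children of an inner node are all the
results of one or more steps from that node. At a leaf, either no rule
applies, or there is a non-fixpoint equation to which no rule applies. A
leaf is \emph{successful} if all its constraints are fixpoint equations.
\end{definition}

This includes the trees of \cite[Definition~10]{ACFN17}, which reduce the
equations first, and then reduce the freshness constraints wherever only
fixpoint equations remain. All nodes are valid by Lemma~\ref{lem:valid}.

\begin{lemma}[Failing leaves]\label{lem:leaf}
A leaf that is not successful has no solution.
\end{lemma}

\begin{proof}
Such a leaf has a constraint that is not a fixpoint equation and to which
no rule applies. If it is a freshness constraint, it is $a\frq a$, which
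never holds.

Suppose it is an equation with no suspension as a side. Then the two
sides have different heads or, by the restriction to tuples, they are
$f\tup{}$ and $f\tup{t_0,t_1}$. Substitution preserves either mismatch,
so the codes of the instances differ.

Otherwise it is $\pi.X\eqq t$. Since \rl{\eqq inst} does not apply, $X$
occurs in $t$. Since \rl{\eqq inv} does not apply, $t$ is not a
suspension. Hence $h(t\sigma)>h(X\sigma)=h((\pi.X)\sigma)$ for every
$\sigma$, and again the codes differ.
\qed
\end{proof}

\begin{lemma}[Preservation of solutions]\label{lem:step}
For any step from a valid triple $\mathcal P$, the set $\UC(\mathcal P)$
is the union of the solution sets of the results.
\end{lemma}

\begin{proof}
Fix $\tup{\nabla,\sigma}$ and take codes under $\nabla$. We use
Lemma~\ref{lem:code}(a)--(c) freely. For a valid triple, condition~4 of
Definition~\ref{def:sol} is equivalent to
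\begin{equation}\label{eq:four}
\cd{Y\delta\sigma}=\cd{Y\sigma}\quad\text{for all }Y.
\end{equation}
Indeed, given \eqref{eq:four}, take $\lambda=\sigma$. Given $\lambda$,
Lemma~\ref{lem:code}(d) applied to the term $Y\delta$ yields
$\cd{Y\delta\sigma}=\cd{Y\delta\delta\lambda}=\cd{Y\delta\lambda}
=\cd{Y\sigma}$. Now consider the rule used.

\begin{itemize}
\item \rl{\eqq inst}. The selected equation holds iff
$\pi\cd{X\sigma}=\cd{t\sigma}$, that is, iff
\begin{equation}\label{eq:inst}
\cd{X\theta\sigma}=\cd{X\sigma}.
\end{equation}
Since $X\delta=X$, this is also the case $Y=X$ of \eqref{eq:four} for
$\delta\theta$. So both triples require \eqref{eq:inst}, and we may
assume it. As $\theta$ fixes all other variables,
Lemma~\ref{lem:code}(d) gives $\cd{s\theta\sigma}=\cd{s\sigma}$ for every
term $s$. Hence $P\theta$ holds iff $P$ does, and \eqref{eq:four} is true
for $\delta\theta$ iff it is true for $\delta$. Condition~1 is unchanged.
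Together with \eqref{eq:four} for $\delta\theta$, it implies the extra
constraints $F$.

\item \rl{\eqq refl}, \rl{\eqq inv}, \rl{\frq var}. An equation $s\eqq s$
always holds. With $x=\cd{X\sigma}$, the other two rules say that
$\pi x=\pi'x$ iff $\pi'^{-1}\pi x=x$, and that $a\notin L(\pi x)$ iff
$\pi^{-1}(a)\notin L(x)$.

\item Each remaining rule is an inference rule read upwards. After
applying $\sigma$, the selected constraint can be the conclusion of only
one rule of Fig.~\ref{fig:inf}, and the new constraints are its premises.
For \rl{\eqq [ab]} this uses \eqref{eq:syn}. For \rl{\eqq C} the two
results are the two choices of $i$, each with its premises joined into
one equation between pairs. \qed
\end{itemize}
\end{proof}

\begin{theorem}[Soundness and completeness]\label{th:main}
Let $\tup{\Delta,P}$ be a unification problem, so that commutative
symbols in its equations are applied only to tuples. Every derivation
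tree $\mathcal T$ for it is finite, and:
\begin{enumerate}
\item every leaf $\mathcal Q$ satisfies
  $\UC(\mathcal Q)\subseteq\UC(\tup{\Delta,\id,P})$, and
  $\UC(\mathcal Q)=\emptyset$ if $\mathcal Q$ is not successful;
\item $\UC(\tup{\Delta,\id,P})$ is the union of the sets
  $\UC(\mathcal Q)$ over the successful leaves $\mathcal Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
A triple admits finitely many steps, so $\mathcal T$ is finite by
Lemma~\ref{lem:term} and K\"onig's lemma. By Lemma~\ref{lem:step}, the
solution set of an inner node is the union of those of its children.
Hence that of the root is the union of those of the leaves. By
Lemma~\ref{lem:leaf}, only successful leaves contribute.
\qed
\end{proof}

Conditions~1 and~4 of Definition~\ref{def:sol} now give
\cite[Corollary~1]{ACFN17}.

\begin{corollary}[Generality of successful leaves]
Every solution $\tup{\nabla,\sigma}$ of $\tup{\Delta,P}$ solves some
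successful leaf $\tup{\Delta',\delta,Q}$ of $\mathcal T$. In particular,
$\nabla\vdash a\fr X\sigma$ for all $a\fr X$ in $\Delta'$, and there is a
$\lambda$ with $\nabla\vdash Y\delta\lambda\approx Y\sigma$ for all $Y$.
\end{corollary}

\section{Solutions of fixpoint equations}\label{sec:fix}

Solutions of the equations left at successful leaves are built
in~\cite[Section~4]{ACFN17} from \emph{pseudo-cycles}, and cycles whose
length is a power of two are singled out there. Codes explain this
condition directly. The witnesses in the proof below are the ones that
the pseudo-cycle construction provides.

\begin{proposition}
Suppose that there is a commutative symbol $*$, and let $m\geq1$ be the
length of the cycle of $\pi$ through $a$. The problem
$\tup{\emptyset,\{\pi.X\eqq X\}}$ has a solution $\tup{\nabla,\sigma}$
with $\nabla\nvdash a\fr X\sigma$ iff $m$ is a power of two.
\end{proposition}

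\begin{proof}
If $\rho$ fixes a leaf, it fixes each of its labels. If $\rho$ fixes any
other tree, it can at most exchange the members of an unordered pair at
the root, so $\rho^2$ fixes each immediate subtree. By induction, if
$\rho$ fixes a tree of height at most $n$, then $\rho^{2^n}$ fixes each
of its labels. For a solution as stated, $\pi$ fixes $\cd{X\sigma}$,
which has the label $a$. So $m$ divides a power of two.

Conversely, let $m=2^k$. Put $t_k=a$ and
$t_j=t_{j+1}*(\pi^{2^j}\cdot t_{j+1})$ for $j=k-1,\dots,0$. By downward
induction $\pi^{2^j}$ fixes $\cd{t_j}$, since for $j<k$ it exchanges the
codes of the two arguments. Hence $\tup{\emptyset,\{X/t_0\}}$ is a
solution, and $a\in L(\cd{t_0})$.
\qed
\end{proof}

\section{Conclusions and future work}\label{sec:conc}

Under a fixed freshness context, $\{\alpha,C\}$-equivalence is equality
of labelled trees. With this fact, the algorithm of~\cite{ACFN17} is
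verified by essentially the first-order argument. We have not revisited
the complexity of the decision problem or the enumeration of all
solutions of fixpoint equations. Unlike the original proof, ours has not
been checked in a proof assistant. A formalisation, and a coding for
associative symbols, are natural next steps.

\begin{thebibliography}{99}

\bibitem{AC13}
E.~Axelsson and K.~Claessen. Using circular programs for higher-order
syntax: functional pearl. In \emph{ICFP}, 2013.

\bibitem{ACFN16}
M.~Ayala-Rinc\'on, W.~de Carvalho-Segundo, M.~Fern\'andez and
D.~Nantes-Sobrinho. A formalisation of nominal $\alpha$-equivalence with
A and AC function symbols. \emph{ENTCS} 332, 2017.

\bibitem{ACFN17}
M.~Ayala-Rinc\'on, W.~de Carvalho-Segundo, M.~Fern\'andez and
D.~Nantes-Sobrinho. Nominal C-unification. arXiv:1709.05384, 2017.

\bibitem{ACFSN21}
M.~Ayala-Rinc\'on, W.~de Carvalho-Segundo, M.~Fern\'andez, G.~F.~Silva
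and D.~Nantes-Sobrinho. Formalising nominal C-unification generalised
with protected variables. \emph{Math. Struct. Comput. Sci.} 31, 2021.

\bibitem{AFN20}
M.~Ayala-Rinc\'on, M.~Fern\'andez and D.~Nantes-Sobrinho. On nominal
syntax and permutation fixed points. \emph{Log. Methods Comput. Sci.}
16(1), 2020.

\bibitem{AFSN19}
M.~Ayala-Rinc\'on, M.~Fern\'andez, G.~F.~Silva and D.~Nantes-Sobrinho. A
certified functional nominal C-unification algorithm. In \emph{LOPSTR},
2019.

\bibitem{BN98}
F.~Baader and T.~Nipkow. \emph{Term Rewriting and All That}. Cambridge
University Press, 1998.

\bibitem{AFP26}
G.~Borges Brand\~ao, T.~Ammer, D.~Nantes Sobrinho, M.~Ayala-Rinc\'on,
C.~Urban, M.~Fern\'andez and M.~Abdulaziz. Nominal unification.
\emph{Archive of Formal Proofs}, April 2026.

\bibitem{dB72}
N.~G.~de Bruijn. Lambda calculus notation with nameless dummies.
\emph{Indag. Math.} 34, 1972.

\bibitem{CFN25}
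A.~K.~Caires-Santos, M.~Fern\'andez and D.~Nantes-Sobrinho. Equational
reasoning modulo commutativity in languages with binders.
arXiv:2502.19287, 2025.

\bibitem{DGM10}
G.~Dowek, M.~J.~Gabbay and D.~P.~Mulligan. Permissive nominal terms and
their unification: an infinite, co-infinite approach to nominal
techniques. \emph{Logic J. IGPL} 18, 2010. arXiv:2312.15651.

\bibitem{FG07}
M.~Fern\'andez and M.~J.~Gabbay. Nominal rewriting. \emph{Inf. Comput.}
205:917--965, 2007.

\bibitem{GP02}
M.~J.~Gabbay and A.~M.~Pitts. A new approach to abstract syntax with
variable binding. \emph{Formal Aspects Comput.} 13, 2002.

\bibitem{KN10}
R.~Kumar and M.~Norrish. (Nominal) unification by recursive descent with
triangular substitutions. In \emph{ITP}, LNCS 6172, pages 51--66, 2010.

\bibitem{LV12}
J.~Levy and M.~Villaret. Nominal unification from a higher-order
perspective. \emph{ACM Trans. Comput. Log.} 13(2), 2012.

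\bibitem{MM82}
A.~Martelli and U.~Montanari. An efficient unification algorithm.
\emph{ACM Trans. Program. Lang. Syst.} 4(2), 1982.

\bibitem{SP10}
M.~Sato and R.~Pollack. External and internal syntax of the
$\lambda$-calculus. \emph{J. Symb. Comput.} 45:598--616, 2010.

\bibitem{Urban10}
C.~Urban. Nominal unification revisited. In \emph{UNIF}, EPTCS 42, pages
1--11, 2010.

\bibitem{UPG04}
C.~Urban, A.~M.~Pitts and M.~J.~Gabbay. Nominal unification.
\emph{Theor. Comput. Sci.} 323:473--497, 2004.

\end{thebibliography}
\end{document}
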